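\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\med}{med}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{{\rm TV}}

\begin{document}

\begin{abstract}
We study the estimation of the root $\rho_n$ of an AR(1) process when each observation, independently with a fixed probability $\eta\in(0,1/2)$, is replaced by an arbitrary value that may depend on the whole sample. For $\rho_n\to1$ with $\sqrt n(1-\rho_n)_+\to0$, we construct an estimator that is asymptotically equivalent to least squares on the uncontaminated data. The innovations are i.i.d.\ with mean zero and finite variance, and the initial value is independent of them and of order at most $|\rho_n-1|^{-1/2}$. For stationary Gaussian processes the threshold $n^{-1/2}$ is sharp, and when $1-\rho$ is of order $\kappa\in[1/n,1/4]$ the minimax rate is $\kappa^{3/2}/\sqrt{\log(1+n\kappa^2)}+\kappa^2$, with constants depending on $\eta$. The term $\kappa^2$ is the exact order of the distance below which two roots are not identifiable.
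\end{abstract}

\title[AR(1) processes with randomly placed outliers]
{Estimation for AR(1) processes with roots close to unity under a fixed fraction of randomly placed outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\noindent Let a time series follow the first order autoregression
\begin{align*}
y_i=\rho_n y_{i-1}+\epsilon_i,\quad 1\leq i\leq n,
\end{align*}
with independent and identically distributed (i.i.d.) innovations and a root $\rho_n$ that tends to one. The limit law of the ordinary least squares (OLS) estimator is known at every speed of convergence. See Dickey and Fuller (1979) for the unit root, Andrews and Guggenberger (2008) for very nearly unit roots, Chan and Wei (1987) and Phillips (1987) for local to unity roots, and Giraitis and Phillips (2006) and Phillips and Magdalinos (2007) for mildly stationary and mildly explosive roots.
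\vskip5pt

Following Herce (1996), Ma, Sang and Yang (2023) developed a parallel theory for the least absolute deviation (LAD) estimator, with resistance to outliers as its motivation. Their theorems concern clean data, and robustness is examined by simulation. In one experiment, a randomly chosen $5\%$ of the points are shifted by a multiple of the maximum of the series. Thus the outliers form a fixed fraction of the sample, their positions are random, and their values depend on the whole path. The LAD estimator cannot withstand every contamination of this kind. For observations $z_i$, it is a median of the ratios $z_i/z_{i-1}$ with weights $|z_{i-1}|$, so one sufficiently large outlier drives it to zero. It is natural to ask how much of the near unit root theory can be saved by any method.
\vskip5pt

Outliers in autoregressions have a long history. Denby and Martin (1979) proposed robust estimators for a fixed stationary root, and Martin and Yohai (1986) introduced the replacement model and its influence functionals. Franses and Haldrup (1994) showed that additive outliers distort unit root tests. Remedies were given by Lucas (1995), who used high breakdown regression, by Vogelsang (1999), and by Cavaliere and Georgiev (2009), who treated infrequent outliers. Chen {\it et al.} (2022) studied random positions with adversarial values in the filtering problem, where the dynamics are known. Error bounds for algorithms that learn corrupted autoregressions appear in Bhatia {\it et al.} (2016) and Ruwanpathirana and Tyagi (2026). For independent Gaussian data, a fixed fraction of outliers forces an error of constant order (Huber, 1964; Chen {\it et al.}, 2018). We know of no earlier result that determines the unavoidable error as the root approaches one.
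\vskip5pt

We determine it here for a fixed fraction $\eta\in(0,1/2)$ of randomly placed outliers with arbitrary values. If $\rho_n\to1$ and $\sqrt n(1-\rho_n)_+\to0$, the outliers cost nothing asymptotically. For centered innovations with finite variance, and under a mild condition on the initial value, one explicit estimator reproduces the OLS estimator of the unobserved clean series. This range contains all very nearly unit, local to unity and mildly explosive roots. For stationary Gaussian processes we show that it cannot be enlarged, and that the minimax rate for $1-\rho$ of order $\kappa\in[1/n,1/4]$ is
\begin{align}\label{rate}
r_n(\kappa)=\frac{\kappa^{3/2}}{\sqrt{\log(1+n\kappa^2)}}+\kappa^2 .
\end{align}
The upper and lower bounds agree up to constants, including the logarithm. There are two transitions, at $\kappa\asymp n^{-1/2}$ and at $\kappa\asymp1/\log n$.
\vskip5pt

Section \ref{s2} defines the estimators and states the theorems, and Section \ref{s3} discusses their scope. The theorems are proved in Section \ref{s4}, and the lemmas in the Appendix.
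\vskip5pt

We write $\to_d$ and $\to_p$ for convergence in distribution and in probability, $[x]$ for the integer part, $x_+=\max(x,0)$, $\I$ for an indicator and $\TV$ for total variation distance. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The median $\med$ of a list of even length is its lower middle value. We often use that an interval containing more than half of a list contains its median.

\section{Main results}\label{s2}

The clean series is generated by
\begin{align}\label{model}
y_i=\rho_n y_{i-1}+\epsilon_i,\quad 1\leq i\leq n,
\end{align}
under the following assumptions:
\begin{itemize}
\item[(i).] $\{\epsilon_i\}$ are i.i.d., with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$;
\item[(ii).] $y_0$ is independent of $\{\epsilon_i,i\ge1\}$ and $|\rho_n-1|^{1/2}y_0=O_p(1)$.
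\end{itemize}
Assumption (ii) allows the zero, stationary and distant initial values used by Ma, Sang and Yang (2023).
\vskip5pt

We call $z=(z_0,\ldots,z_n)$ an {\it $\eta$-contamination} of $y=(y_0,\ldots,y_n)$ if there are i.i.d.\ Bernoulli variables $B_0,\ldots,B_n$ with mean at most $\eta$, independent of $y$, such that
\begin{align*}
z_i=y_i\quad\text{whenever}\quad B_i=0 .
\end{align*}
An index with $B_i=0$ is called {\it clean}. The other $z_i$ may depend in any way on $y$, on $B$ and on further randomness. We also say that the law of $z$ is an $\eta$-contamination of the law of $y$. Only $z$ is observed, and $\eta\in(0,1/2)$ is fixed throughout. Our benchmark is the infeasible OLS estimator
\begin{align*}
\hat\rho_{\rm OLS}=\rho_n+\frac{M_n}{V_n},\qquad M_n=\sum_{i=1}^ny_{i-1}\epsilon_i,\qquad V_n=\sum_{i=1}^ny_{i-1}^2 .
\end{align*}

We use the following {\it filter} with base $b\in\{3,9\}$ and depth $L$. For a time $t\ge3^L$, let $z^{(l)}$ be the median of $z$ on the window $J_l=\{t-3^l+1,\ldots,t\}$. Put $\hat y^{(L)}=z^{(L)}$. For $l=L-1,\ldots,0$, let $\hat y^{(l)}$ be the point of
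\[
[\hat y^{(l+1)}-b^l,\ \hat y^{(l+1)}+b^l]
\]
closest to $z^{(l)}$. The output is $\hat y_t=\hat y^{(0)}$.

\subsection{The case $\sqrt n(1-\rho_n)_+\to0$ as $n\to\infty$}

The estimator has two branches. An estimator whose formula is undefined is set equal to one.
\vskip5pt

For the first branch, let $k=[\sqrt n]$, $N=[n/k]-1$ and $t_j=n-(N-j)k$ for $0\le j\le N$. Let $\hat Y_j=\hat y_{t_j}$ be the output of the filter with $b=9$ and $\log^2n\le3^L<3\log^2n$. Define
\begin{gather*}
\hat a=\frac{\sum_{j=1}^N\hat Y_{j-1}\hat Y_j}{\sum_{j=1}^N\hat Y_{j-1}^2},\qquad \tilde\rho^{(1)}=|\hat a|^{1/k},\\
\tilde V_n=k\sum_{j=1}^N\hat Y_{j-1}^2,\qquad \tilde\sigma^2=\frac1n\sum_{j=1}^N(\hat Y_j-\hat a\hat Y_{j-1})^2 .
\end{gather*}

The second branch handles rapid growth. Let $T_1$ and $T_2$ be the medians of $|z_i|$ over the $k$ indices ending at $[n/2]$ and at $n$, respectively, and put $\hat\lambda=(2/n)\log(T_2/T_1)$. Let $\ell\ge2$ be the smallest power of two exceeding $\hat\lambda^{-1/2}$, and let $H=\min\{[n/2],\ell^4\}$. With $x_i=\log|z_i|$, and $x_i=0$ if $z_i=0$, fit the repeated median line of Siegel (1982) on the window $t-\ell<i,j\le t$:
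\[
\hat b_t=\med_i\,\med_{j\ne i}\frac{x_j-x_i}{j-i},\qquad \log\hat u_t=\med_i\,\{x_i+\hat b_t(t-i)\}.
\]
Then put
\[
\tilde\rho^{(2)}=\sum_{j=0}^{H-1}e^{-\hat\lambda j}\hat u_{n-j}\Big/\sum_{j=0}^{H-1}e^{-\hat\lambda j}\hat u_{n-j-1}.
\]
Finally, let $\tilde\rho_n=\tilde\rho^{(2)}$ if $T_2-T_1>n^{2/3}$, and $\tilde\rho_n=\tilde\rho^{(1)}$ otherwise. This estimator uses no knowledge of $\eta$, of the regime or of the innovation law.

\begin{theorem}[Equivalence with the clean estimator]\label{oracle}
For model (\ref{model}) under (i) and (ii), assume that $\rho_n\to1$ and $\sqrt n(1-\rho_n)_+\to0$. Then, for every sequence of $\eta$-contaminations,
\begin{align}\label{equiv}
\sqrt{V_n}\,(\tilde\rho_n-\hat\rho_{\rm OLS})\to_p0 .
\end{align}
If in addition $\limsup n(\rho_n-1)<\infty$, then $\tilde V_n/V_n\to_p1$ and $\tilde\sigma^2\to_p\sigma^2$.
\end{theorem}

\begin{remark}
The OLS limit laws in this range pass unchanged to $\tilde\rho_n$. For instance, with a stationary start and $n(1-\rho_n)\to0$, the result of Andrews and Guggenberger (2008) gives
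\[
\sqrt{\frac n{1-\rho_n^2}}\,(\tilde\rho_n-\rho_n)\to_d\mathcal C,
\]
where $\mathcal C$ is standard Cauchy. For normal innovations, the LAD limit of Ma, Sang and Yang (2023) is $\sqrt{\pi/2}\,\mathcal C$. In that case $\tilde\rho_n$ on contaminated data is asymptotically more accurate than LAD on clean data. Likewise, the test based on $\tilde V_n^{1/2}(\tilde\rho_n-1)/\tilde\sigma$ has the same limiting size and local power as the clean Dickey--Fuller $t$-test.
\end{remark}

\begin{remark}
The restriction $\eta<1/2$ is necessary. Take two independent series and choose between them at each time by a fair coin. The result is a $1/2$-contamination of both.
\end{remark}

\subsection{The stationary Gaussian case}

Let $P_{\rho,\sigma}$ be the law of $(y_0,\ldots,y_n)$ when the process is stationary with root $\rho$ and $\mathscr N(0,\sigma^2)$ innovations, and let $P_\rho=P_{\rho,1}$. Beyond the threshold in Theorem \ref{oracle}, there is no regular estimator at the clean rate.

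\begin{theorem}[Sharpness of the threshold]\label{sharp}
Assume that $\rho_n\in[3/4,1)$ and $\liminf\sqrt n(1-\rho_n)>0$, and put $\rho_{n,t}=\rho_n-t\sqrt{(1-\rho_n)/n}$. There are no estimators $\hat\rho_n$ and probability law $G$ such that
\[
\sqrt{\frac n{1-\rho_n}}\,(\hat\rho_n-\rho_{n,t})\to_dG
\]
for every $t\in[0,1]$ and every sequence of $\eta$-contaminations of $P_{\rho_{n,t}}$.
\end{theorem}

When $\rho_n\to1$, the clean OLS estimator has this property with $G=\mathscr N(0,2)$ (Giraitis and Phillips, 2006). Hence no estimator can satisfy (\ref{equiv}) along all these sequences.
\vskip5pt

To attain the best possible rate we use extreme quantiles. The construction involves two constants $c_0$ and $N_0$. Now let $k=3^L$, $L\ge0$, be the smallest power of three with $k\ge\med_{0\le i\le n}z_i^2$, and let $N=[n/k]-1$. If $\min\{N,k\}<N_0$, put $\check\rho_n=1$. Otherwise apply the filter with $b=3$ and depth $L$, and set
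\begin{gather*}
\hat S_j^\pm=\hat y_{(j+1)k}\pm\hat y_{jk},\quad1\le j\le N,\\
x=\big(\max\{1,\min\{c_0k,\log(n/k^2)\}\}\big)^{1/2},\qquad p=2\Phi(-x).
\end{gather*}
Let $q_\pm$ be the smallest $q\ge0$ that is exceeded by at most $Np$ of the numbers $|\hat S_j^\pm|$, and define
\[
\check\rho_n=\left|\frac{q_+^2-q_-^2}{q_+^2+q_-^2}\right|^{1/k}.
\]

\begin{theorem}[The minimax rate]\label{minimax}
Let $r_n$ be given by (\ref{rate}).
\begin{itemize}
\item[(1).] For each $\alpha\in(0,1)$ there are $c_0,N_0,C$, depending only on $\eta$ and $\alpha$, such that
\[
\PP\big(|\check\rho_n-\rho|>Cr_n(1-\rho)\big)\le\alpha
\]
for all $n$, $\rho\in[1/2,1)$, $\sigma\in[1/2,2]$ and all $\eta$-contaminations of $P_{\rho,\sigma}$.
\item[(2).] There is $c=c(\eta)>0$ with the following property. For $1/n\le\kappa\le1/4$ and any estimator $\hat\rho$, there are $\rho\in[1-2\kappa,1-\kappa]$ and an $\eta$-contamination of $P_\rho$ under which
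\[
\PP\big(|\hat\rho-\rho|\ge c\,r_n(\kappa)\big)\ge1/3 .
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Identifiability]\label{ident}
There are $c,C>0$, depending only on $\eta$, such that the following holds for $0<\kappa\le1/4$ and $\rho,\rho'\in[1-2\kappa,1-\kappa]$. If $|\rho-\rho'|\le c\kappa^2$, then $P_\rho$ and $P_{\rho'}$ have a common $\eta$-contamination for every $n$. If $|\rho-\rho'|>C\kappa^2$, they have none for large $n$.
\end{theorem}

\begin{remark}
For $\rho_n=1-n^{-\beta}$, the minimax rate is the clean rate $n^{-(1+\beta)/2}$ if $1/2\le\beta\le1$, and it is $n^{-3\beta/2}(\log n)^{-1/2}$ if $0<\beta<1/2$. For $1/\log n\le\kappa\le1/4$ it is $\kappa^2$, and more data do not improve its order. Moreover, $r_n(\kappa)/\kappa\to0$ whenever $\kappa\to0$ and $n\kappa\to\infty$. So $1-\rho_n$ can be estimated with vanishing relative error throughout the mildly stationary Gaussian range.
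\end{remark}

\section{Concluding remarks}\label{s3}

The results have a common explanation. Near a unit root, an observation is determined by its neighbors up to an error of order one, while the series has amplitude $\kappa^{-1/2}$. Randomly placed outliers therefore act much like a bounded perturbation of the path. The filter reduces them to errors of order one, and conversely they can hide any sufficiently small bounded perturbation. Such a perturbation changes $\kappa$ by a relative amount $\kappa^{1/2}$. The resulting bias $\kappa^{3/2}$ meets the sampling error $\sqrt{\kappa/n}$ at $\kappa=n^{-1/2}$. Using only high excursions gains a logarithmic factor. The gain stops at height $1/\kappa$, where true excursions are as rare as runs of outliers long enough to imitate them.
\vskip5pt

We have not determined how the constants depend on $\eta$, and Theorems \ref{sharp}--\ref{ident} are proved only for Gaussian innovations. The randomness of the positions is used in all our upper bounds. The tuning constants were chosen for the proofs, and we have not studied finite sample performance numerically.

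\section{Proof of main results}\label{s4}

Several ingredients are classical. The filter compares nested windows in the manner of Lepski (1990). Sampling on a coarse grid to suppress measurement error is familiar from Zhang {\it et al.} (2005). Recovering a correlation from the scales of a sum and a difference is due to Gnanadesikan and Kettenring (1972), and was applied to time series by Ma and Genton (2000). A logarithmic gain from Gaussian tails also occurs in the missing data problem of Ma {\it et al.} (2024). The lower bounds use, at each time, the mixture argument for Huber's model (see Chen {\it et al.}, 2018), as well as P\'olya's (1949) representation of a convex covariance as a mixture of triangles. The main task is to couple two whole paths while keeping the outlier positions independent of each clean path.
\vskip5pt

For the filter at time $t$, call the scale $l$ {\it good} if more than half of $J_l$ is clean and $\max_{i\in J_l}|y_i-y_t|\le b^l/10$. This property depends only on $(y,B)$.

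\begin{lemma}\label{filter}
If the scales $l,\ldots,L$ are all good, then $|\hat y_t-y_t|\le b^l$. In every case, $|\hat y_t-z^{(L)}|\le b^L/2$.
\end{lemma}

\subsection{The case $\sqrt n(1-\rho_n)_+\to0$ as $n\to\infty$}

Write $\rho=\rho_n$. It suffices to treat an arbitrary deterministic sequence of initial values with $|\rho-1|y_0^2$ bounded. Indeed, the convergence is then uniform over such initial values and over contaminations, and we may condition on $y_0$. Passing to subsequences, we also assume that $n(\rho-1)\to\gamma\in[-\infty,\infty]$. These conventions and the assumptions of Theorem \ref{oracle} hold throughout this subsection. Put $v_n=\E V_n$ and $m=\min\{n,1/(1-\rho)_+\}$, so that $m/\sqrt n\to\infty$.

\begin{lemma}\label{clean}
\begin{itemize}
\item[(1).] We have $v_n\ge cm(n+y_0^2)$ for large $n$, $M_n=O_p(\sqrt{v_n})$ and $v_n/V_n=O_p(1)$.
\item[(2).] Suppose that $\gamma=\infty$, and put $\lambda=\log\rho$, $h=[n/4]$ and $X=\rho^{-h}y_h$. Then $1/X=O_p(\sqrt\lambda)$ and
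\[
\max_{h\le i\le n}\Big|\frac{y_i}{X\rho^i}-1\Big|\to_p0,\qquad V_n=\frac{X^2\rho^{2n}}{2\lambda}(1+o_p(1)).
\]
For deterministic $H\le n/2$ with $\lambda H\to\infty$,
\[
M_n=X\rho^n\Big(\sum_{j=0}^{H-1}e^{-\lambda j}\epsilon_{n-j}+o_p(\lambda^{-1/2})\Big).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{moments}
Assume that $\rho^n\le n^{1/3}$, and let $W=3^L\asymp\log^2n$ be as in the first branch. There are variables $R_j$, depending only on $\{(\epsilon_i,B_i),\,t_j-W<i\le t_j\}$, such that $\E R_j\le C$, $\E R_j^2\le CW$ and
\[
\PP\big(|\hat Y_j-y_{t_j}|\le R_j\text{ for all }0\le j\le N\big)\to1 .
\]
\end{lemma}

\begin{proposition}\label{branch1}
If $\rho^n\le n^{1/3}$, then $\tilde\rho^{(1)}$ satisfies (\ref{equiv}), $\tilde V_n/V_n\to_p1$ and $\tilde\sigma^2\to_p\sigma^2$.
\end{proposition}

\begin{proof}
Here $\sqrt n|\rho-1|\to0$, so $\rho^i\to1$ uniformly in $0\le i\le2k$. Put $a=\rho^k$, $Y_j=y_{t_j}$ and $e_j=\hat Y_j-Y_j$. Then
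\[
Y_j=aY_{j-1}+\xi_j,\qquad\xi_j=\sum_{t_{j-1}<i\le t_j}\rho^{t_j-i}\epsilon_i .
\]
Sums over $j$ run from $1$ to $N$.

We first compare the coarse and the full clean regressions. Let $g_i=\rho^{t_j-i}Y_{j-1}$ for $t_{j-1}<i\le t_j$, and $g_i=0$ for $i\le t_0$, where $t_0<2k$. In block $j$, the variable $y_{i-1}$ equals $(1+o(1))Y_{j-1}$ plus an independent centered term of variance at most $Ck$. Hence $k\sum_j\E Y_{j-1}^2\le Cv_n$ and, by Lemma \ref{clean},
\[
\E\sum_{i=1}^n(g_i-y_{i-1})^2\le o(v_n)+Ck(n+y_0^2)=o(v_n).
\]
The $g_i$ are predictable and $\sum_ig_i\epsilon_i=\sum_jY_{j-1}\xi_j$. Therefore
\begin{align}\label{coarse}
\sum_jY_{j-1}\xi_j=M_n+o_p(\sqrt{v_n}),\qquad k\sum_jY_{j-1}^2=V_n+o_p(v_n).
\end{align}

Next, summation by parts gives
\begin{align}\label{parts}
&\sum_j\hat Y_{j-1}(\hat Y_j-a\hat Y_{j-1})-\sum_jY_{j-1}\xi_j\notag\\
&\quad=\sum_j(e_{j-1}-ae_j)\xi_j+\sum_je_{j-1}(e_j-ae_{j-1})\notag\\
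&\qquad+(1-a^2)\sum_je_jY_{j-1}+a(e_NY_N-e_0Y_0).
\end{align}
We bound $|e_j|$ by $R_j$, using Lemma \ref{moments}. The variable $R_{j-1}$ is independent of $\xi_j$. The variable $R_j$ is independent of $Y_{j-1}$ and of all but the last $W$ terms of $\xi_j$. Applying the Cauchy--Schwarz inequality to those terms, we get
\[
\E\{(R_{j-1}+R_j)|\xi_j|\}\le C(\sqrt k+W).
\]
So the first two sums on the right of (\ref{parts}) are $O_p(N\sqrt k+NW)=O_p(n^{3/4})$. This is $o_p(\sqrt{v_n})$ because $v_n\ge cmn$. For the third term,
\[
|1-a^2|\sum_j\E(R_j|Y_{j-1}|)\le Ck|\rho-1|\sqrt{Nv_n/k}\le C\sqrt n|\rho-1|\sqrt{v_n}=o(\sqrt{v_n}).
\]
The last term is $O_p(\sqrt{v_n/k}+\sqrt k)=o_p(\sqrt{v_n})$.

Since $k\sum_je_{j-1}^2=O_p(nW)=o_p(v_n)$, equation (\ref{coarse}) gives $\tilde V_n/V_n\to_p1$. It follows that
\[
\frac{\hat a-a}k=\frac{M_n+o_p(\sqrt{v_n})}{\tilde V_n}=\frac{M_n}{V_n}+o_p(v_n^{-1/2}).
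\]
In particular, $\hat a-a=O_p(k/\sqrt{v_n})=o_p(1)$. The mean value theorem yields $\tilde\rho^{(1)}-\rho=(1+o_p(1))(\hat a-a)/k$, which proves (\ref{equiv}).

Finally, the vector $(\hat Y_j-\hat a\hat Y_{j-1})_j$ differs from $(\xi_j)_j$ by a vector of squared length $O_p(NW+k)=o_p(n)$. For each $n$ the $\xi_j^2/k$ are i.i.d. They are uniformly integrable, since they converge in law to $\sigma^2\chi_1^2$ and their means converge to $\sigma^2$. The weak law of large numbers gives $\tilde\sigma^2\to_p\sigma^2$.
\end{proof}

\begin{proposition}\label{branch2}
If $\gamma=\infty$, then $\tilde\rho^{(2)}$ satisfies (\ref{equiv}).
\end{proposition}

\begin{proof}
All bounds below hold with probability tending to one. The windows defining $T_1$ and $T_2$ have clean majorities, so Lemma \ref{clean} gives
\begin{align}\label{pilot}
\log(T_2/T_1)=\lambda\big(n/2+O(\sqrt n)\big)+o_p(1).
\end{align}
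Thus $\hat\lambda/\lambda\to_p1$, and $\ell$ takes one of at most two deterministic values of order $\lambda^{-1/2}$. We treat each value separately. Then $\ell$ and $H$ are deterministic, $\ell\to\infty$, $\lambda\ell\to0$ and $\lambda H\to\infty$. All windows used lie in $[h,n]$, where $y_i$ has the sign of $X$.

Let $\theta=(1/2-\eta)/2$. By Hoeffding's inequality, with failure probability at most $(\ell^4+1)e^{-2\theta^2\ell}$, each window $(t-\ell,t]$ with $n-H\le t\le n$ has at least $(1/2+\theta)\ell$ clean indices. Put
\[
D_t=\max_{t-\ell<i\le t}|y_t-\rho^{t-i}y_i|=\max_{t-\ell<i\le t}\Big|\sum_{s=i+1}^t\rho^{t-s}\epsilon_s\Big|.
\]
Doob's inequality gives $\E D_t^2\le C\ell$, and Lemma \ref{clean} gives $\max_tD_t/|y_t|\to_p0$. At each clean index of the window,
\[
\big|x_i-\log|y_t|+\lambda(t-i)\big|\le\omega_t:=2D_t/|y_t| .
\]
For clean $i$, the clean $j$ with $|j-i|\ge\theta\ell/4$ form a majority, and their slopes are within $8\omega_t/(\theta\ell)$ of $\lambda$. Taking the successive medians, we find $|\hat b_t-\lambda|\le8\omega_t/(\theta\ell)$ and $|\log(\hat u_t/|y_t|)|\le(1+8/\theta)\omega_t$. Hence $e_t=\hat u_t-|y_t|$ satisfies $|e_t|\le CD_t$.

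The denominator of $\tilde\rho^{(2)}$ is therefore $(1+o_p(1))|X|\rho^n/(2\lambda)$. The numerator minus $\rho$ times the denominator equals
\[
{\rm sign}(X)F(\hat\lambda)+\sum_{j=0}^{H-1}e^{-\hat\lambda j}(e_{n-j}-\rho e_{n-j-1}),\qquad F(\mu)=\sum_{j=0}^{H-1}e^{-\mu j}\epsilon_{n-j}.
\]
By summation by parts, the sum involving the $e_t$ is bounded in absolute value by
\[
C\Big(D_n+D_{n-H}+\lambda\sum_{j=1}^{H-1}e^{-\lambda j/2}D_{n-j}\Big)=O_p(\sqrt\ell)=o_p(\lambda^{-1/2}).
\]
Also $\E F'(\mu)^2\le C\lambda^{-3}$ on $[\lambda/2,2\lambda]$, so
\[
|F(\hat\lambda)-F(\lambda)|^2\le|\hat\lambda-\lambda|\int_{\lambda/2}^{2\lambda}F'(\mu)^2\,{\rm d}\mu=o_p(\lambda^{-1}).
\]
Since $F(\lambda)=O_p(\lambda^{-1/2})$, we obtain
\[
\tilde\rho^{(2)}-\rho=\frac{2\lambda}{X\rho^n}\big(F(\lambda)+o_p(\lambda^{-1/2})\big).
\]
By Lemma \ref{clean}, $M_n/V_n$ has the same expansion, and the difference is $o_p(V_n^{-1/2})$.
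\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{oracle}}]
It remains to check the choice of branch. If $\gamma<\infty$, then $\max_{i\le n}|\rho^i-1|\le C\sqrt{n|\rho-1|}$, and (\ref{abel}) below gives $\max_i|y_i-y_0|=O_p(\sqrt n)$. Hence $T_2-T_1=O_p(\sqrt n)$. The first branch is chosen with probability tending to one, and Proposition \ref{branch1} applies.

If $\gamma=\infty$ and $\rho^n\le n^{1/3}$, both branches satisfy (\ref{equiv}). If $\rho^n>n^{1/3}$, then for large $n$,
\[
\lambda^{-1/2}\rho^{n-k}=\sqrt n\,(n\lambda)^{-1/2}e^{n\lambda(1-k/n)}\ge\sqrt n\,e^{0.9n\lambda}\ge n^{0.8}.
\]
With probability tending to one, $T_2\ge|X|\rho^{n-k}/2$. Since $1/X=O_p(\sqrt\lambda)$, and $T_1/T_2\to_p0$ by (\ref{pilot}), the second branch is chosen with probability tending to one.
\end{proof}

\subsection{The stationary Gaussian case: the upper bound}

Let $\rho\in[1/2,1)$, $\sigma\in[1/2,2]$ and $\kappa=1-\rho$. The stationary variance is $v=\sigma^2/(1-\rho^2)\asymp1/\kappa$. Fix $K\ge1$ and a deterministic $k=3^L$ with
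\begin{align}\label{range}
1/K\le k\kappa\le K .
\end{align}
Constants may now depend on $\eta$ and $K$. We have $a=\rho^k\in[c,1-c]$. The variables $S_j^\pm=y_{(j+1)k}\pm y_{jk}$ have variances $s_\pm^2=2v(1\pm a)\asymp k$, so that
\begin{align}\label{GK}
a=\frac{s_+^2-s_-^2}{s_+^2+s_-^2}.
\end{align}
For the filter with $b=3$ at time $t$, let $R(t)=3^l$, where $l$ is the smallest index such that the scales $l,\ldots,L$ are good. Let $R(t)=\infty$ if the scale $L$ is not good. By Lemma \ref{filter},
\[
|\hat S_j^\pm-S_j^\pm|\le R_j^*:=R(jk)+R((j+1)k).
\]
The next lemma says that this error has a small relative effect on probabilities far into the tails.

\begin{lemma}\label{tail}
There are $c_1,C>0$ such that, for $0\le x\le c_1\sqrt k$ and either sign,
\[
\PP\Big(R_j^*\ge\big||S_j^\pm|-s_\pm x\big|\Big)\le C\phi(x)/\sqrt k .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{minimax}, part (1)}]
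Note that $r_n(\kappa)\ge\max\{\sqrt{\kappa/n},\kappa^2\}$. So the estimate $1$, whose error is $\kappa$, is accurate enough whenever $n\kappa$ or $1/\kappa$ is bounded. In particular, by taking $N_0$ large, we may assume that $n$ is large.

Let $\theta=(1/2-\eta)/2$, and choose $K'$ with $\PP(y_0^2\notin[v/K',K'v])\le\alpha\theta/4$. By the inequalities of Markov and Hoeffding, with probability at least $1-\alpha/2$, the fraction of the $y_i^2$ outside this interval is below $\theta$ and the fraction of replaced points is below $\eta+\theta$. Then $\med_iz_i^2$ lies in the interval, and the selected $k$ satisfies (\ref{range}) with $K=K(\eta,\alpha)$. A bounded number of powers of three satisfy (\ref{range}). It thus suffices to treat each as deterministic, with an arbitrarily small failure probability. If $\min\{N,k\}<N_0$, the first paragraph applies, so assume the contrary.

We have $N\asymp n/k$ and $p\asymp\phi(x)/x$. If $x=1$, then $Np\ge cN$. If $x>1$, then $n/k\ge ke^{x^2}$ and hence $Np\ge ck$. For a large constant $A$, put
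\[
\Delta=A\Big(\frac1{\sqrt k}+\frac1{x\sqrt{Np}}\Big).
\]
After fixing $A$, we take $c_0$ small and $N_0$ large. This makes $x\Delta$ as small as we wish and ensures that $x+\Delta\le c_1\sqrt k$. In particular, $\phi\asymp\phi(x)$ on $[x-\Delta,x+\Delta]$.

Fix a sign and drop it from the notation. Define
\[
\overline I_j=\I\{|S_j|+R_j^*>s(x+\Delta)\},\qquad\underline I_j=\I\{|S_j|-R_j^*>s(x-\Delta)\}.
\]
For $A$ large, Lemma \ref{tail} gives
\[
\E\overline I_j\le p-c\Delta xp,\qquad p+c\Delta xp\le\E\underline I_j\le Cp,
\]
with $c,C$ independent of $A$. Each indicator depends only on $(y_i,B_i)$ for $(j-1)k<i\le(j+1)k$. Take two indicators of the same kind with indices $j'\ge j+2$. By the independence of the $B_i$ and the Markov property, their covariance is that of their conditional expectations given $y_{(j+1)k}$ and $y_{(j'-1)k}$, respectively. By Theorem A.1 it is at most $Cp\,a^{j'-j-2}$. So both sums of indicators have variance at most $CNp$. Chebyshev's inequality shows that
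\[
\sum_{j=1}^N\overline I_j\le Np<\sum_{j=1}^N\underline I_j
\]
except with probability $C/(\Delta^2x^2Np)\le C/A^2$. On this event $s(x-\Delta)\le q\le s(x+\Delta)$, whatever the values of the outliers.

Thus $q_\pm/x$ estimates $s_\pm$ with relative error at most $\Delta/x$. By (\ref{GK}), $a\ge c$ and the mean value theorem,
\[
|\check\rho_n-\rho|\le\frac{C\Delta}{xk}\le C\Big(\frac1{xk^{3/2}}+\frac1{\sqrt{nk}}\Big).
\]
Since $x^2\ge c\min\{k,\log(1+n/k^2)\}$, the right side is at most $Cr_n(1/k)\le Cr_n(\kappa)$.
\end{proof}

\subsection{The stationary Gaussian case: the lower bounds}

Let $w$ be a stationary AR(1) process with root $\rho\in[1/2,1)$ and standard normal innovations. Let $\zeta$ be an independent sequence of i.i.d.\ standard normal variables. Then
\begin{align}\label{split}
\beta(\rho)(w_i+w_{i-1})+\tau(\rho)\zeta_i,\qquad\beta(\rho)=\frac{\sqrt\rho}{1+\rho},\quad\tau(\rho)=\frac1{1+\rho},
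\end{align}
has law $P_\rho$. Indeed, with $v=1/(1-\rho^2)$, its covariance at lag $j\ge1$ is $\beta^2v\rho^{j-1}(1+\rho)^2=v\rho^j$, and its variance is $2\beta^2v(1+\rho)+\tau^2=v$. The white noise in (\ref{split}) allows outliers to hide a bounded shift of the other component. In the next lemma, the definition of contamination is also applied to sequences of pairs.

\begin{lemma}\label{merge}
There is $d=d(\eta)\in(0,1)$ with the following property. Let $(u_i,u_i')_{i=0}^n$ be an $(\eta/2)$-contamination of a random sequence $(x_i,x_i')_{i=0}^n$ with $\max_i|x_i-x_i'|\le d$ almost surely. Let $\tau,\tau'\in[1/2,1]$ with $|\tau-\tau'|\le d$, and let $\zeta$ be an independent standard normal vector. Then the laws of $u+\tau\zeta$ and $u'+\tau'\zeta$ have a common $\eta$-contamination.
\end{lemma}

\begin{proposition}\label{approx}
Let $0<\kappa\le1/4$, $0<\delta\le\min\{\kappa,d\}$, $\rho=1-\kappa$ and $\rho'=\rho-\delta$. There are $\eta$-contaminations $Q$ of $P_\rho$ and $Q'$ of $P_{\rho'}$ with
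\begin{align}\label{tv}
\TV(Q,Q')\le\frac\delta\kappa+\delta\sqrt{\frac n\kappa}\exp\Big(-\frac{d^2\kappa^3}{16\delta^2}\Big)+2(n+2)\exp\Big(-\frac{d^2}{32\kappa\delta^2}\Big).
\end{align}
\end{proposition}

\begin{proof}
Let $(w_i)_{i=-1}^n$ be as in (\ref{split}). Let $\chi$ be the projection onto $[-h,h]$, where $h=d\kappa/(2\delta)$. Define
\[
D_{-1}=0,\qquad D_i=\rho'D_{i-1}+\delta\chi(w_{i-1}),\qquad\tilde w_i=w_i-D_i .
\]
Then $|D_i|\le\delta h/\kappa=d/2$ and
\[
\tilde w_i-\rho'\tilde w_{i-1}=(w_i-\rho w_{i-1})+\delta\big(w_{i-1}-\chi(w_{i-1})\big).
\]
The processes $w$ and $\tilde w$ generate the same filtration. By the chain rule, the relative entropy of the law of $\tilde w$ with respect to the stationary law with root $\rho'$ is at most
\begin{align}\label{KL}
\frac{\delta^2}{4\kappa^2}+\frac{(n+1)\delta^2}2\E(|w_0|-h)_+^2
\le\frac{\delta^2}{4\kappa^2}+\frac{n\delta^2}\kappa\exp\Big(-\frac{d^2\kappa^3}{8\delta^2}\Big).
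\end{align}
The first term accounts for the initial variances, whose ratio lies in $[1,1+\delta/\kappa]$. For the second we used $v\le1/\kappa$ and $\E(|w_0|-h)_+^2\le ve^{-h^2/(2v)}$, which follows from $\phi(s+t)\le e^{-s^2/2}\phi(t)$ for $s,t\ge0$.

Put $u_i=\beta(\rho)(w_i+w_{i-1})$ and $\tilde u_i=\beta(\rho')(\tilde w_i+\tilde w_{i-1})$. Since $\beta\le1/2$ and $|\beta(\rho)-\beta(\rho')|\le\kappa\delta$, we have $\max_i|u_i-\tilde u_i|\le d$ unless $\max_i|w_i|>d/(4\kappa\delta)$. The probability of this exceptional event is at most the last term of (\ref{tv}). Let $u'=u$ on that event and $u'=\tilde u$ otherwise, and let $P^\circ$ be the law of $u'+\tau(\rho')\zeta$. By (\ref{split}), (\ref{KL}) and Pinsker's inequality, $\TV(P^\circ,P_{\rho'})$ is at most the right side of (\ref{tv}).

Lemma \ref{merge}, with $(x,x')=(u,u')$, gives a common $\eta$-contamination $Q$ of $P_\rho$ and $P^\circ$. The passage from $P^\circ$ to $Q$ is a Markov kernel: given $y$, draw $B$, draw $z$ from its conditional law given $(y,B)$, and reset $z_i=y_i$ at the clean indices. This kernel maps every law to an $\eta$-contamination of it, and it does not increase total variation. Let $Q'$ be the image of $P_{\rho'}$.
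\end{proof}

The next construction has no error term. Rare failures of the coupling are placed inside long runs of outliers.

\begin{proposition}\label{exact}
There is $c_2=c_2(\eta)>0$ such that $P_\rho$ and $P_{\rho'}$ have a common $\eta$-contamination for every $n$, whenever $0<\kappa\le1/4$, $\rho,\rho'\in[1-2\kappa,1-\kappa]$ and $|\rho-\rho'|\le c_2\kappa^2$.
\end{proposition}

\begin{proof}
Attach an independent standard normal variable $\xi_I$ to every nonempty finite interval $I\subset\mathbb Z$. Let $a_L(r)=\{r^{L-1}(1-r)/(1+r)\}^{1/2}$. The process $\sum_{I\ni t}a_{|I|}(r)\xi_I$ has covariance
\[
\sum_{L>j}(L-j)a_L(r)^2=\frac{r^j}{1-r^2}
\]
at lag $j\ge0$, so it is a stationary AR(1) process with root $r$. Put
\[
u_t(r)=\sum_Ib_{|I|}(r)\,\xi_I\big(\I\{t\in I\}+\I\{t-1\in I\}\big),
\]
where $b_L(r)=\beta(r)a_L(r)=r^{L/2}(1-r)^{1/2}(1+r)^{-3/2}$. By (\ref{split}), it suffices to check the assumption of Lemma \ref{merge} for $(u(\rho),u(\rho'))$. The condition on $\tau$ holds if $c_2\le d$. On $[1-2\kappa,1-\kappa]$, differentiation gives
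\begin{align}\label{deriv}
|b_L'(r)|\le C\sqrt\kappa\,(L+1/\kappa)e^{-\kappa L/2}\le C\kappa^{-1/2}e^{-\kappa L/4}.
\end{align}

Let $m=[1/\kappa]+1$. For $j\in\mathbb Z$ and $l\ge1$, the {\it group} $(j,l)$ consists of the $m^2$ intervals with left endpoint in $(jm,(j+1)m]$ and length in $((l-1)m,lm]$. Its contribution to $u_t(r)$ vanishes outside the integer interval
\[
A_{j,l}=(jm,(j+l+1)m].
\]
This set has at most $2lm$ points, and for each $l$ every $t$ belongs to exactly $l+1$ such sets. By (\ref{deriv}), the contribution of the group to $u_t(\rho)-u_t(\rho')$ is centered normal with variance at most
\[
Cm^2(c_2\kappa^2)^2\kappa^{-1}e^{-l/2}\le Cc_2^2e^{-l/2}/m .
\]
Call the group {\it regular} if this contribution is at most $d/(4l^3)$ in absolute value for all $t$. Put $\eta_l=\eta/(8l^3)$. The probability that the group is not regular is at most
\[
4lm\exp\Big(-\frac{d^2e^{l/2}m}{Cc_2^2l^6}\Big)\le\eta_l^{2lm}\le\pi_l:=\eta_l^{|A_{j,l}|}.
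\]
For the first inequality, choose $c_2$ so small that $d^2e^{l/2}/(Cc_2^2l^6)\ge4l+2l\log(1/\eta_l)$ for all $l\ge1$.

The joint law of the variables $\xi_I$ in the group can therefore be written as $(1-\pi_l)\mu+\pi_l\nu$, where $\mu$ is their conditional law given regularity and $\nu$ is a probability law. For each group, draw a vector from $\mu$, a vector from $\nu$, and Bernoulli$(\eta_l)$ marks $B_t^{j,l}$ for $t\in A_{j,l}$, all independently. Use the $\nu$-vector if every mark of the group equals one, and the $\mu$-vector otherwise. This produces the correct law of $(\xi_I)$, and hence of $(u(\rho),u(\rho'))$.

Let $(x,x')$ be the pair computed from the $\mu$-vectors alone, summing group by group. Since $\sum_l(l+1)\eta_l\le\eta/2$, the series at each $t$ differ almost surely from the convergent series for $u_t(\rho)$ and $u_t(\rho')$ in finitely many terms. Regularity gives
\[
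|x_t-x_t'|\le\sum_{l\ge1}(l+1)\frac d{4l^3}\le d .
\]
Let $B_t$ be the maximum of all marks at $t$. The $B_t$ are i.i.d., have mean at most $\eta/2$, and are independent of $(x,x')$. If $B_t=0$, every group covering $t$ uses its $\mu$-vector, so $(u_t(\rho),u_t(\rho'))=(x_t,x_t')$. Lemma \ref{merge} now applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Suppose that such estimators exist. Apply Proposition \ref{approx} with $\kappa=1-\rho_n$ and $\delta=t\sqrt{\kappa/n}$, where $0<t\le1$. The first and last terms of (\ref{tv}) tend to zero. Since $n\kappa^2$ is bounded away from zero, the middle term is eventually at most $te^{-c/t^2}$. The statistic $\sqrt{n/\kappa}(\hat\rho_n-\rho_n)$ converges to $G$ under $Q$, and under $Q'$ it converges to the translate $G_t$ of $G$ by $-t$. Total variation is lower semicontinuous under weak convergence, so $\TV(G,G_t)\le te^{-c/t^2}$. For every integer $j\ge1$,
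\[
\TV(G,G_1)\le j\,\TV(G,G_{1/j})\le e^{-cj^2}.
\]
Thus $G$ is invariant under a unit translation, which is impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{minimax}, part (2)}]
Suppose that two roots at distance $\delta$ have contaminations within total variation $1/3$. Then any estimator errs by at least $\delta/2$ with probability at least $1/3$ under one of them. It remains to find such a pair with $\delta\ge c\,r_n(\kappa)$. Put $s=n\kappa^2$.

If $\kappa\log(1+s)\ge1$, then $r_n(\kappa)\le2\kappa^2$ and Proposition \ref{exact} provides the pair. Otherwise take $\delta=c_3\kappa^{3/2}/\sqrt{\log(1+s)}\ge c_3r_n(\kappa)/2$, with $c_3\le d/4$. From $\log(1+s)\ge s/(1+s)$ and $n\kappa\ge1$ we get
\[
\frac{\delta^2}{\kappa^2}\le c_3^2\Big(\kappa+\frac1{n\kappa}\Big)\le2c_3^2,\qquad\delta\sqrt{\frac n\kappa}\le c_3\sqrt{1+s}.
\]
So Proposition \ref{approx} applies. The exponential in the middle term of (\ref{tv}) is at most $(1+s)^{-1}$. Also $n\le\kappa^{-2}e^{1/\kappa}\le e^{3/\kappa}$. Hence
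\[
\TV(Q,Q')\le3c_3+6\exp\Big(\frac3\kappa-\frac{d^2}{64c_3^2\kappa^3}\Big),
\]
which is at most $1/3$ for all $\kappa\le1/4$ if $c_3=c_3(\eta)$ is small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ident}}]
The first assertion is Proposition \ref{exact}. Under a common contamination, part (1) of Theorem \ref{minimax} with $\alpha=1/3$ applies to both roots. Both error bounds then hold on an event of positive probability, so $|\rho-\rho'|\le C\{r_n(1-\rho)+r_n(1-\rho')\}$. The limit of the right side as $n\to\infty$ is at most $8C\kappa^2$, which proves the second assertion.
\end{proof}

\section*{Technical appendix and proofs}

\noindent\textbf{Theorem A.1} (Gebelein, 1941) {\it If $(U,U')$ is bivariate normal with correlation $r$, then
\[
|{\rm Cov}(f(U),g(U'))|\le|r|\sqrt{{\rm Var}f(U)\,{\rm Var}\,g(U')}
\]
for all square integrable $f(U)$ and $g(U')$.}

\begin{proof}[\textbf{Proof of Lemma \ref{filter}}]
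At a good scale $j$ we have $|z^{(j)}-y_t|\le b^j/10$. If $j$ and $j+1$ are both good, then $|z^{(j)}-z^{(j+1)}|\le(1+b)b^j/10\le b^j$. Downward induction gives $\hat y^{(l)}=z^{(l)}$. In every case $|\hat y^{(0)}-\hat y^{(l)}|\le\sum_{j<l}b^j\le b^l/2$ for all $l\le L$. Both assertions follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{clean}}]
(2). Put $X_i=\rho^{-i}y_i=y_0+\sum_{j\le i}\rho^{-j}\epsilon_j$, so that $X=X_h$ and $\E X_i^2\le C/\lambda$. By the Lindeberg theorem, $\sqrt{2\lambda}(X-y_0)\to_d\mathscr N(0,\sigma^2)$. The convergence of the distribution functions is uniform and $y_0$ is deterministic, so $1/X=O_p(\sqrt\lambda)$. Doob's inequality gives
\[
\E\max_{h\le i\le n}(X_i-X)^2\le C\rho^{-2h}/\lambda=o(1/\lambda),
\]
which proves the uniform approximation. The formula for $V_n$ follows, because $\sum_{i<h}\E y_i^2\le C\rho^{2h}/\lambda^2$. In the decomposition
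\[
M_n=\sum_{i\le h}\rho^{i-1}X_{i-1}\epsilon_i+\sum_{i>h}\rho^{i-1}(X_{i-1}-X)\epsilon_i+X\sum_{i>h}\rho^{i-1}\epsilon_i,
\]
the first two sums are centered with variances $O(\rho^{2h}/\lambda^2)$ and $O(\rho^{2n-2h}/\lambda^2)$. They are thus $X\rho^no_p(\lambda^{-1/2})$. In the last sum, the terms with $i\le n-H$ have total variance $O(\rho^{2n-2H}/\lambda)=o(\rho^{2n}/\lambda)$. Since $\rho\to1$, the formula for $M_n$ follows.
\vskip5pt

(1). We have $\E y_t^2=\rho^{2t}y_0^2+\sigma^2\sum_{j<t}\rho^{2j}$, and $\rho^{2j}\ge c$ for $j\le m$. This gives the lower bound for $v_n$. Also $\E M_n^2=\sigma^2v_n$. For the last assertion we distinguish three cases.

If $\gamma=\infty$, use (2) and $v_n\le C\rho^{2n}/\lambda^2$. If $\gamma=-\infty$, then $m=o(n)$, $\E y_t^2\le Cm$ and $v_n\le Cmn$. Squaring and summing (\ref{model}) gives
\[
(1-\rho^2)V_n=\sum_{i=1}^n\epsilon_i^2+2\rho M_n+y_0^2-y_n^2=n\sigma^2(1+o_p(1)),
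\]
as required. If $\gamma$ is finite, then $v_n\le Cn(n+y_0^2)$. Along a further subsequence, $y_0/\sqrt{n+y_0^2}\to s\in[-1,1]$. By Donsker's theorem and summation by parts, $y_{[nt]}/\sqrt{n+y_0^2}$ converges weakly to
\[
se^{\gamma t}+\sigma\sqrt{1-s^2}\int_0^te^{\gamma(t-u)}\,{\rm d}\mathcal W(u),
\]
where $\mathcal W$ is a standard Brownian motion. Almost surely this continuous process is not identically zero. So $V_n/\{n(n+y_0^2)\}$ has a strictly positive limit in distribution.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
Summation by parts and Doob's inequality give
\begin{align}\label{abel}
\max_{i\le n}|y_i-\rho^iy_0|\le2\max\{1,\rho^n\}\max_{i\le n}\Big|\sum_{s=1}^i\epsilon_s\Big|=\max\{1,\rho^n\}\,O_p(\sqrt n).
\end{align}
Hence
\[
|\rho-1|\max_{i\le n}|y_i|=\max\{1,\rho^n\}\,O_p\big(|\rho-1|^{1/2}+\sqrt n|\rho-1|\big)=o_p(1),
\]
where for $\rho>1$ we used $\rho^n\le n^{1/3}$ and $\rho-1\le C\log n/n$. Let $\Omega_n$ be the event that this quantity is at most $1/20$ and that the window $J_L$ has a clean majority at every $t_j$. Since $W\ge\log^2n$, Hoeffding's inequality gives $\PP(\Omega_n)\to1$.

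Fix $t=t_j$. Let $E_l$ be the event that $J_l$ has no clean majority, and let $U_l=\max_{i\in J_l}|\sum_{s=i+1}^t\epsilon_s|$. Then $\PP(E_l)\le e^{-c3^l}$ and $\E U_l^2\le4\sigma^23^l$. On $\Omega_n$ we have $\max_{i\in J_l}|y_i-y_t|\le U_l+3^l/20$. So the scale $l$ is good unless $E_l$ occurs or $U_l>9^l/20$. Put
\[
R_j=1+\sum_{l=0}^L\Big(9^{l+1}\I\{E_l\}+180\,U_l\,\I\{U_l>9^l/20\}\Big).
\]
We apply Lemma \ref{filter} on $\Omega_n$. If all scales are good, the error is at most $1$. If the largest scale that is not good is $l<L$, the error is at most $9^{l+1}\le R_j$. If the scale $L$ is not good, then $U_L>9^L/20$, and the error is at most $U_L+3^L/20+9^L/2\le21U_L\le R_j$.

Finally, $\E(U_l\I\{U_l>9^l/20\})\le20\cdot9^{-l}\E U_l^2\le C3^{-l}$, so $\E R_j\le C$. By Minkowski's inequality, $(\E R_j^2)^{1/2}\le C\sum_{l\le L}3^{l/2}\le C\sqrt W$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{tail}}]
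Write $S=S_j^\pm$ and $s=s_\pm$. Since $v(1-\rho)\le\sigma^2\le4$, for all $i$ and $t$,
\[
|{\rm Cov}(y_i-y_t,S)|\le8|i-t|,\qquad{\rm Var}(y_i-y_t)\le8|i-t| .
\]
Condition on a value of $S$ with $|S|\le s^2/160$. For $i\in J_l$, the difference $y_i-y_t$ is then normal, with mean at most $3^l/20$ in absolute value and variance at most $8\cdot3^l$. By a union bound and Hoeffding's inequality, the scale $l$ fails to be good with conditional probability at most $Ce^{-c3^l}$. Summing over scales at the two times involved,
\[
\PP(R_j^*\ge r\mid S)\le Ce^{-cr}+Ce^{-ck},\quad r\ge0 .
\]
Also $\PP(|S|>s^2/160)\le2e^{-ck}$. The probability in the lemma is therefore at most
\[
Ce^{-ck}+\frac Cs\int_0^\infty e^{-c|w-sx|}\phi(w/s)\,{\rm d}w .
\]
Now $\phi(w/s)\le\phi(x)e^{x|w-sx|/s}$, and $x/s\le c/2$ if $c_1$ is small. So the second term is at most $C\phi(x)/\sqrt k$. If $c_1^2\le c$, the first term obeys the same bound.
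\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{merge}}]
We first show that both laws are $\eta$-contaminations of a single law. Let $f_i$ and $f_i'$ be the densities of $\mathscr N(x_i,\tau^2)$ and $\mathscr N(x_i',\tau'^2)$. If $d=d(\eta)$ is small, their total variation distance is at most $\eta/2$. With $g_i$ the probability density proportional to $\min\{f_i,f_i'\}$, we can then write
\[
f_i=(1-\eta/2)g_i+(\eta/2)h_i,\qquad f_i'=(1-\eta/2)g_i+(\eta/2)h_i',
\]
for probability densities $h_i$ and $h_i'$.

Let $B^1$ be the Bernoulli sequence linking $(x,x')$ to $(u,u')$. Conditionally on $(x,x',u,u',B^1)$, draw $X_i$ from $g_i$ and a Bernoulli$(\eta/2)$ variable $B_i^2$, all independently. If $B_i^2=0$, put $U_i=U_i'=X_i$. Otherwise draw $U_i$ from $h_i$ and $U_i'$ from $h_i'$. Each of $\zeta=(U-x)/\tau$ and $\zeta'=(U'-x')/\tau'$ is then a standard normal vector independent of $(u,u')$. So $Y=u+\tau\zeta$ and $Y'=u'+\tau'\zeta'$ have the laws in the lemma. Both agree with $X$ wherever $B_i^1=B_i^2=0$. The conditional law of $X$ depends only on $(x,x')$, so $X$, $B^1$ and $B^2$ are independent. Thus $Y$ and $Y'$ are $\eta$-contaminations of $X$.

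Now realize these two contaminations, with their Bernoulli sequences, as $(Y,B)$ and $(Y',B')$ conditionally independent given $X$. Since $B'$ is independent of $X$, it is independent of $Y$. In the same way, $B$ is independent of $Y'$. Define
\[
Z_i=Y_i\ \text{ if }B_i'=0,\qquad Z_i=Y_i'\ \text{ if }B_i'=1 .
\]
Then $Z$ is an $\eta$-contamination of $Y$ through $B'$. If $B_i=0$, then either $B_i'=1$, or $B_i'=0$ and $Y_i=X_i=Y_i'$. In both cases $Z_i=Y_i'$. Hence $Z$ is also an $\eta$-contamination of $Y'$, through $B$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AG} Andrews, D. W. K. and Guggenberger, P. (2008). Asymptotics for stationary very nearly unit root processes. {\it J. Time Ser. Anal.} 29, 203--212.

\bibitem{BJKK} Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.

\bibitem{CG} Cavaliere, G. and Georgiev, I. (2009). Robust inference in autoregressions with multiple outliers. {\it Econometric Theory} 25, 1625--1661.

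\bibitem{CW} Chan, N. H. and Wei, C. Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. {\it Ann. Statist.} 15, 1050--1063.

\bibitem{CGR} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. {\it Ann. Statist.} 46, 1932--1960.

\bibitem{CKMY} Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. {\it Proc. 54th ACM Symposium on Theory of Computing}. arXiv:2111.06395.

\bibitem{DM} Denby, L. and Martin, R. D. (1979). Robust estimation of the first-order autoregressive parameter. {\it J. Amer. Statist. Assoc.} 74, 140--146.

\bibitem{DF} Dickey, D. A. and Fuller, W. A. (1979). Distribution of the estimators for autoregressive time series with a unit root. {\it J. Amer. Statist. Assoc.} 74, 427--431.

\bibitem{FH} Franses, P. H. and Haldrup, N. (1994). The effects of additive outliers on tests for unit roots and cointegration. {\it J. Bus. Econom. Statist.} 12, 471--478.

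\bibitem{Ge} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.} 21, 364--379.

\bibitem{GP} Giraitis, L. and Phillips, P. C. B. (2006). Uniform limit theory for stationary autoregression. {\it J. Time Ser. Anal.} 27, 51--60.

\bibitem{GnK} Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. {\it Biometrics} 28, 81--124.

\bibitem{He} Herce, M. A. (1996). Asymptotic theory of LAD estimation in a unit root process with finite variance errors. {\it Econometric Theory} 12, 129--153.

\bibitem{Hu} Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35, 73--101.

\bibitem{Le} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35, 454--466.

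\bibitem{Lu} Lucas, A. (1995). An outlier robust unit root test with an application to the extended Nelson--Plosser data. {\it J. Econometrics} 66, 153--173.

\bibitem{MSY} Ma, N., Sang, H. and Yang, G. (2023). Least absolute deviation estimation for AR(1) processes with roots close to unity. arXiv:2301.02291.

\bibitem{MVBWS} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem{MG} Ma, Y. and Genton, M. G. (2000). Highly robust estimation of the autocovariance function. {\it J. Time Ser. Anal.} 21, 663--684.

\bibitem{MY} Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. {\it Ann. Statist.} 14, 781--818.

\bibitem{Ph} Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. {\it Biometrika} 74, 535--547.

\bibitem{PM} Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. {\it J. Econometrics} 136, 115--130.

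\bibitem{Po} P\'olya, G. (1949). Remarks on characteristic functions. {\it Proc. Berkeley Symposium on Mathematical Statistics and Probability}, 115--123.

\bibitem{RT} Ruwanpathirana, A. K. and Tyagi, H. (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

\bibitem{Si} Siegel, A. F. (1982). Robust regression using repeated medians. {\it Biometrika} 69, 242--244.

\bibitem{Vo} Vogelsang, T. J. (1999). Two simple procedures for testing for a unit root when there are additive outliers. {\it J. Time Ser. Anal.} 20, 237--252.

\bibitem{ZMA} Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. {\it J. Amer. Statist. Assoc.} 100, 1394--1411.

\end{thebibliography}

\end{document}
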